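# Smoothing Spline Density Estimation: Sharp Rates Without Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the penalized likelihood density estimator of Gu and Qiu when no bound on the estimate is assumed. The true log density lies in a reproducing kernel Hilbert space of bounded functions, the eigenvalues of the penalty grow at least like $\nu^r$ with $r>1$, and the space has embedding index $\alpha\in[1/r,1]$, the value $\alpha=1$ being always admissible. For every sequence of smoothing parameters $\lambda\to0$, the symmetrized Kullback–Leibler error is shown to be $O_p(\Gamma_n n^{-1}\lambda^{-1/r}+\lambda)$, where $\Gamma_n=\max\{1,(n\lambda^\alpha)^{-(r-1)/(2r\alpha)}\}$. For cubic and thin plate splines $\alpha=1/r$, and the classical rate holds throughout the range $n\lambda^{1/r}\to\infty$. For $\alpha>1/r$, the factor $\Gamma_n$ cannot be improved in that range. The divergence taken in one of the two directions has the classical rate whatever $\alpha$ is. The upper bounds also hold for the semiparametric approximation, with of order $\min(n,\lambda^{-\alpha})$ random knots.

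*Key words and phrases.* Density estimation, Kullback–Leibler distance, penalized likelihood, rate of convergence, reproducing kernel Hilbert space, smoothing splines.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f_{g_0}$ on a domain $\mathcal X$, where $f_g=e^g/\int e^g$. Building on Good and Gaskins (1971), Leonard (1978) and Silverman (1982), Gu and Qiu (1993) estimate $g_0$ by the minimizer $\hat g$ of

$$-\frac1n\sum_{i=1}^n g(X_i)+\log\int e^g+\frac\lambda2J(g)\tag{1.1}$$

over a reproducing kernel Hilbert space (RKHS) $\mathcal H$, with $J$ a quadratic roughness penalty. Write $\mathrm{KL}(g,g')=\int f_g\log(f_g/f_{g'})$ and $\mathrm{SKL}(g,g')=\mathrm{KL}(g,g')+\mathrm{KL}(g',g)$. When $g_0\in\mathcal H$ and the eigenvalues of $J$ grow like $\nu^r$, their Theorem 5.3 states that

$$\mathrm{SKL}(g_0,\hat g)=O_p(n^{-1}\lambda^{-1/r}+\lambda)\tag{1.2}$$

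as $\lambda\to0$ and $n\lambda^{1/r}\to\infty$. The theorem rests on their Assumption A.3, which places the estimate itself in a convex set on which variances are bounded below by a multiple of the true ones. Their Theorem 6.3 carries (1.2) over to a computable approximation, at the further cost of a fourth moment condition on the eigenfunctions and of the restriction $n\lambda^{2/r}\to\infty$. Gu and Wang (2003) and Gu (2013, Chapter 9) reduce the approximation to $q$ random knots with $q\lambda^{2/r}\to\infty$, and allow a bias term $\lambda^p$ with $1\le p\le2$, under assumptions of the same kind.

The known way around A.3 is localization: one proves that the estimate is uniformly close to the truth. Suppose that squared sup norms are at most of order $\lambda^{-\alpha}$ times the natural quadratic error. Localization then needs $n\lambda^{\alpha+1/r}$ to stay away from zero, which is a condition on $n\lambda^{2/r}$ at best. Analyses of this type include Cox and O'Sullivan (1990), the penalized spline theory of Huang and Su (2021), and the self-concordance theory of Marteau-Ferey, Ostrovskii, Bach and Rudi (2019), whose general bound requires $n\gtrsim\lambda^{-1-1/r}$. Localization covers the rate-optimal $\lambda$ when $g_0\in\mathcal H$. It does not cover substantial undersmoothing, or the values of $\lambda$ suited to rough densities. For regression M-estimators, Kalogridis (2026) likewise assumes that the smoothness of the target exceeds the embedding index.

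In this article we determine what becomes of (1.2) over its whole range when A.3 is dropped. For a bounded kernel with embedding index $\alpha$, for $g_0\in\mathcal H$ and for any $\lambda\to0$, we prove

$$\mathrm{SKL}(g_0,\hat g)=O_p(\Gamma_n n^{-1}\lambda^{-1/r}+\lambda),\qquad \Gamma_n=\max\big\{1,(n\lambda^\alpha)^{-(r-1)/(2r\alpha)}\big\}.\tag{1.3}$$

The requirement on $n\lambda^{\alpha+1/r}$ is thus replaced by one on $n\lambda^\alpha$, with no logarithmic factor. The cubic, thin plate and tensor product splines of Gu and Qiu admit $\alpha=1/r$, so for them (1.2) holds in its entire range without A.3. If $\alpha>1/r$, $n\lambda^\alpha\to0$ and $n\lambda^{1/r}\to\infty$, we construct a fixed model in which (1.3) is attained along a subsequence. Hence (1.2) is false in general without A.3. The loss comes from one direction only, for $\mathrm{KL}(\hat g,g_0)$ always has the rate (1.2). All of these upper bounds extend to the computable approximation, without the fourth moment condition.

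The proofs use two bounds on the empirical process that are valid on the whole space. The first applies the Gaussian channel decomposition of Eldan (2020), in the form given by El Alaoui and Montanari (2022), to the sufficient statistic. The second combines offset symmetrization (Liang, Rakhlin and Sridharan, 2015) with an iterated truncation in the spirit of Lyubarskii and Vershynin (2010). Here the truncation is random, and the smoothing parameter grows from one step to the next.

Section 2 gives the setting. Section 3 treats $\mathrm{KL}(\hat g,g_0)$, and Section 4 proves (1.3) and a version for densities outside the model. Section 5 deals with the semiparametric approximation, Section 6 with the lower bound, and Section 7 collects some remarks.

## 2. The setting and examples

Integrals over $\mathcal X$ refer to a finite measure. The space $\mathcal H=J_\perp\oplus\mathcal H_J$ is a separable RKHS of bounded measurable functions, and no nonzero member is almost everywhere constant. The null space $J_\perp$ of $J$ has finite dimension, and $\mathcal H_J$ has square norm $J$ and reproducing kernel $R_J$. Boundedness of the members follows from the integrability condition in Lemma 2.2 of Gu and Qiu (1993), and it makes the kernel bounded by the uniform boundedness principle. The function $g_0$ is bounded.

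Let $P$ and $P_n$ be the true and empirical distributions, written as linear functionals. Put $\xi=P_n-P$, let $V$ be the variance under $P$, and let $\Lambda(v)=\log Pe^{v-Pv}$. Throughout, $\lambda$ is nonrandom, and $C$ denotes constants free of $n$, $\lambda$ and $t$.

It is convenient to restore the constants. Let $\mathcal G=\{1\}\oplus\mathcal H$, with $J$ vanishing on constants and with square norm $\|v\|^2=Pv^2+J(v)$. All norms on $\{1\}\oplus J_\perp$ are equivalent, and $R_J$ is bounded. Hence

$$\|v\|+\|v\|_\infty\le C_0\{P|v|+J^{1/2}(v)\},\qquad v\in\mathcal G,\tag{2.1}$$

so that $\mathcal G$ is an RKHS with bounded kernel and is compactly embedded in $L^2(P)$. There are therefore functions $\phi_0=1,\phi_1,\dots$, orthonormal in $L^2(P)$, with $J(\phi_\nu,\phi_\mu)=\rho_\nu\delta_{\nu\mu}$ and $0=\rho_0\le\rho_1\le\cdots$. The $\rho_\nu$, $\nu\ge1$, are the eigenvalues of $J$ with respect to $V$ used by Gu and Qiu. With $\gamma_\nu=(1+\rho_\nu)^{-1}$, the functions $\gamma_\nu^{1/2}\phi_\nu$ form an orthonormal basis of $\mathcal G$. Define the leverage

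$$\ell_t(x)=\sup_{v\ne0}\frac{v^2(x)}{Pv^2+t\|v\|^2}=\sum_\nu\frac{\gamma_\nu\phi_\nu^2(x)}{\gamma_\nu+t}.$$

**Assumption B.1.** For some $r>1$ and $\beta>0$, $\rho_\nu\ge\beta\nu^r$ for all large $\nu$.

Comparison with an integral gives, for $0<t\le1$,

$$P\ell_t\le\sum_\nu\log(1+\gamma_\nu/t)\le Ct^{-1/r}.\tag{2.2}$$

**Assumption B.2.** For some $\alpha\in[1/r,1]$, $\sup_x\ell_t(x)\le C_1t^{-\alpha}$ for all $t>0$.

By (2.1), B.2 always holds with $\alpha=1$, and for smaller $\alpha$ only $t\le1$ needs checking. It is a form of the embedding condition of Fischer and Steinwart (2020). Neither B.1 nor B.2 is affected by passing to an equivalent norm or to another bounded $g_0$.

**Example 2.1** (Cubic and thin plate splines). Here $\mathcal G$ is the Sobolev space of order $m>d/2$ on a bounded Lipschitz domain in $\mathbb R^d$, and $r=2m/d$. The interpolation inequality $\|v\|_\infty^2\le C(Pv^2)^{1-1/r}\|v\|^{2/r}$ (Adams and Fournier, 2003, Chapter 5) gives B.2 with $\alpha=1/r$.

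**Example 2.2** (Tensor product splines). For the Sobolev space of order $m$ on $[0,1]$, integrating $t^{a-1}\ell_t(x)$ over $(0,1)$ shows that $\sup_x\sum\gamma_\nu^a\phi_\nu^2(x)<\infty$ for $1/(2m)<a<1$. This property passes to tensor products, and it implies B.1 and B.2 with $\alpha=1/r=a$.

**Assumption B.3.** The function $g_0$ is in $\mathcal H$, and $\sum\rho_\nu^pg_{\nu,0}^2<\infty$ for some $p\in[1,2]$, where $g_{\nu,0}=P(g_0\phi_\nu)$.

For $p=1$ this says only that $g_0\in\mathcal H$. Put $w_t=\sum t\rho_\nu(1+t\rho_\nu)^{-1}g_{\nu,0}\phi_\nu$. Then, for $v\in\mathcal G$,

$$tJ(g_0,v)=P(w_tv)+tJ(w_t,v),\qquad B(t):=Pw_t^2+tJ(w_t)=\sum_\nu\frac{(t\rho_\nu)^2g_{\nu,0}^2}{1+t\rho_\nu}\le Ct^p.\tag{2.3}$$

By dominated convergence $B(t)=o(t)$. Hence $\|w_t\|\to0$ and $\|w_t\|_\infty\to0$ as $t\to0$.

To treat the estimator and its approximations together, let $\tilde g$ minimize (1.1) over a closed subspace $\mathcal S$, possibly depending on the data, with $J_\perp\subset\mathcal S\subset\mathcal H$. By Theorem 4.1 of Gu and Qiu (1993), $\tilde g$ exists uniquely whenever the maximum likelihood estimate in $J_\perp$ exists. The latter event has probability tending to one by the law of large numbers. Set

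$$\tau=\max(\lambda,n^{-1/\alpha}),\qquad\text{so that}\qquad \Gamma_n=(\tau/\lambda)^{(r-1)/(2r)},\qquad \tau^p\le\lambda^p+n^{-1}.$$

**Assumption B.4.** There is a $g^*\in\mathcal S$ such that $u=g^*-g_0$ satisfies $Pu^2+\tau J(u)=O_p(\tau^p)$.

For $\mathcal S=\mathcal H$ one takes $u=0$, and Section 5 verifies B.4 for random knots. Under B.4, $\|u\|$ and $\|u\|_\infty$ are $O_p(1)$. Since $\Lambda(w)\le e^{2\|w\|_\infty}Pw^2/2$, it follows that $\Lambda(su)=O_p(\tau^p)$ for each fixed $s$.

We end the section with some elementary facts. Let $\tilde P$ be the fitted distribution, and put

$$h=\log(f_{\tilde g}/f_{g_0}),\qquad v_*=h-u .$$

Then $Pe^h=1$, $\mathrm{KL}(\tilde g,g_0)=\tilde Ph$ and $\mathrm{KL}(g_0,\tilde g)=P(e^h-1-h)$. As $v_*$ differs from $\tilde g-g^*$ by a constant, stationarity of (1.1) gives

$$(P_n-\tilde P)v_*=\lambda J(\tilde g,v_*).\tag{2.4}$$

For probability measures $Q',Q$ and bounded $w$, the Donsker–Varadhan inequality states that $Q'w\le\mathrm{KL}(Q',Q)+\log Qe^w$. It yields

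$$(\tilde P-P)u\le\tfrac12\mathrm{KL}(\tilde g,g_0)+\tfrac12\Lambda(2u).\tag{2.5}$$

Finally, let $\psi$ be Huber's function, equal to $y^2/2$ for $|y|\le1$ and to $|y|-1/2$ otherwise. It is convex and 1-Lipschitz, and

$$by\le\delta\psi(y)+b^2/(2\delta)\qquad\text{whenever }|b|\le\delta.\tag{2.6}$$

Comparing derivatives gives $\psi(y)\le2(e^y-1-y)$. Also $\psi(y-y')\le2\psi(y)+y'^2$. Therefore

$$P\psi(h)\le2\,\mathrm{KL}(g_0,\tilde g),\qquad P\psi(v_*)\le4\,\mathrm{KL}(g_0,\tilde g)+Pu^2.\tag{2.7}$$

## 3. The convergence in one direction

We first bound the maximum of the penalized log likelihood ratio. Only variances enter the bound.

**Lemma 3.1.** *Let $e_1,e_2,\dots$ be an orthonormal basis of an RKHS $\mathcal F$ with bounded kernel. For all $n\ge1$ and $t>0$,*

$$E\sup_{v\in\mathcal F}\Big\{\xi(v)-\Lambda(v)-\frac t2\|v\|_{\mathcal F}^2\Big\}\le\frac1n\sum_j\log\{1+V(e_j)/t\}.$$

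*Proof.* By continuity and monotone convergence, it is enough to consider $v=\sum_{j\le m}\theta_je_j$ for fixed $m$. Let $S=(\xi(e_1),\dots,\xi(e_m))$ have law $Q$, so that $\log Ee^{n\theta\cdot S}=n\Lambda(v)$. Let $Y=S+(t/n)^{1/2}G$, with $G$ standard normal and independent of $S$, and let $Q_Y$ be the law of $S$ given $Y$. The Donsker–Varadhan inequality gives

$$\theta\cdot E(S\mid Y)-\Lambda(v)\le n^{-1}\mathrm{KL}(Q_Y,Q).$$

Hence, for all $\theta$ simultaneously,

$$\theta\cdot S-\Lambda(v)-\frac t2|\theta|^2\le\frac1n\mathrm{KL}(Q_Y,Q)+\frac1{2t}|S-E(S\mid Y)|^2.$$

Write $V_j=V(e_j)$. The mean of $\mathrm{KL}(Q_Y,Q)$ is the mutual information of $S$ and $Y$, that is, the entropy of $Y$ minus that of the noise. The normal law maximizes entropy for given coordinate variances, so this mean is at most $\frac12\sum\log(1+V_j/t)$. Comparison with the best linear predictor of $S_j$ from $Y_j$ gives

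$$E|S-E(S\mid Y)|^2\le \frac tn\sum_j \frac{V_j}{V_j+t}.$$

The lemma follows because $V_j/(V_j+t)\le\log(1+V_j/t)$. □

When there is no null space, the lemma gives a finite sample bound at once.

**Theorem 3.1.** *If $J_\perp=\{0\}$ and $g_0\in\mathcal H$, then for all $n\ge1$ and $\lambda>0$,*

$$E\Big\{\mathrm{KL}(\hat g,g_0)+\frac\lambda2J(\hat g)\Big\}\le\frac\lambda2J(g_0)+\frac1n\sum_{\nu\ge1}\log\Big(1+\frac1{\lambda\rho_\nu}\Big).$$

*Proof.* Put $v=\hat g-g_0$. By (2.4), $\mathrm{KL}(\hat g,g_0)=\xi(v)-\Lambda(v)-\lambda J(\hat g,v)$. Moreover $2J(\hat g,v)=J(\hat g)+J(v)-J(g_0)$. Apply Lemma 3.1 to $\mathcal H$ with $t=\lambda$ and its eigenbasis, for which $V(e_\nu)=1/\rho_\nu$. □

Log determinants of this form are familiar from Gaussian process prediction (Seeger, Kakade and Foster, 2008). Finite sample bounds for penalized likelihood in the weaker Bhattacharyya divergence are given by Brinda and Klusowski (2018). We next allow a null space and a subspace.

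**Theorem 3.2.** *Under Assumptions B.1–B.4, as $n\to\infty$ and $\lambda\to0$,*

$$\mathrm{KL}(\tilde g,g_0)+\lambda J(\tilde g-g_0)=O_p(n^{-1}\lambda^{-1/r}+\lambda).$$

*Proof.* The norm $\|\xi\|$ of $\xi$ as a functional on $\mathcal G$ is $O_p(n^{-1/2})$, because the kernel is bounded. Comparing the values of (1.1) at $\tilde g$ and $g^*$ gives

$$\mathrm{KL}(g_0,\tilde g)\le\xi(v_*)+\Lambda(u)+\frac\lambda2J(g^*)\le\|\xi\|\,\|h\|+o_p(1).$$

By (2.7), $P|h|\le\frac12+2\,\mathrm{KL}(g_0,\tilde g)$. Inserting this in (2.1) shows that, with probability tending to one,

$$\|h\|^2\le8C_0^2\{1+J(h)\}.\tag{3.1}$$

Let $T$ be the supremum in Lemma 3.1 for $\mathcal F=\mathcal G$ and $t=\lambda/(16C_0^2)$. By (2.2), $T=O_p(n^{-1}\lambda^{-1/r})$. By (2.4),

$$\mathrm{KL}(\tilde g,g_0)=P_nh-\xi(u)+(\tilde P-P)u-\lambda J(g_0+h,h-u).$$

Since $Pe^h=1$, the first term equals $\xi(h)-\Lambda(h)$. By (3.1) it is at most $T+\lambda\{1+J(h)\}/4$. The second term is at most $T+\Lambda(-u)+t\|u\|^2/2$, and the third is bounded in (2.5). The fourth is at most $-\lambda J(h)/2+O_p(\lambda)$, by Cauchy–Schwarz and $J(u)=O_p(1)$. Altogether,

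$$\tfrac12\mathrm{KL}(\tilde g,g_0)+\tfrac14\lambda J(h)\le2T+O_p(\lambda+\tau^p),$$

which proves the theorem. □

## 4. The convergence in the symmetrized distance

The other direction is sensitive to regions where $f_{\tilde g}$ is much too small. On such regions the loss grows only linearly in $h$. We therefore need to dominate $\xi(v)$ by a small multiple of $P\psi(v)$, where localization would use $Pv^2$. We begin with a Gaussian version of $\xi$. Let $\eta_1,\dots,\eta_n$ be standard normal variables, independent of each other and of the sample, and put $W(v)=n^{-1}\sum\eta_iv(X_i)$.

**Lemma 4.1.** *Under Assumption B.2, for each $\delta\in(0,1]$ there is a constant $A_\delta$ with the following property. If $nt^\alpha\ge A_\delta$, there is a random variable $U$ with $EU^2\le8P\ell_t/n$ such that, almost surely, for all $v\in\mathcal G$,*

$$W(v)\le\delta\{(P+P_n)\psi(v)+t\|v\|^2\}+U^2/\delta.$$

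*Proof.* Condition on the sample and put $\mu=P+P_n$. For $k\ge0$ let $t_k=4^kt$, and equip $\mathcal G$ with the inner product

$$\langle a,v\rangle_k=\mu(av)+t_k\langle a,v\rangle$$

and its norm $|\cdot|_k$. Since $\mu\ge P$, we have $a^2(x)\le\ell_{t_k}(x)|a|_k^2$. Choose the thresholds

$$\theta_k=\{10(k+1)C_1t_k^{-\alpha}/n\}^{1/2}.$$

Their sum is a constant times $(nt^\alpha)^{-1/2}$, so it is at most $\delta$ if $A_\delta$ is large enough.

Define $a_0\in\mathcal G$ by $\langle a_0,v\rangle_0=W(v)$ for all $v$. Given $a_k$, let $b_k$ be its pointwise truncation to $[-\theta_k,\theta_k]$, and let $c_k=a_k-b_k$. Define $a_{k+1}\in\mathcal G$ by $\langle a_{k+1},v\rangle_{k+1}=\mu(c_kv)$ for all $v$. Then $|a_{k+1}|_{k+1}^2\le\mu c_k^2$, and by induction

$$W(v)=\sum_{k\le m}\{\mu(b_kv)+t_k\langle a_k,v\rangle\}+\mu(c_mv).\tag{4.1}$$

The linear map $\eta\mapsto a_0$ has norm at most $n^{-1/2}$ into $|\cdot|_0$, because $P_n\le\mu$. Each map $a_k\mapsto a_{k+1}$ is odd and is 1-Lipschitz from $|\cdot|_k$ to $|\cdot|_{k+1}$. Thus $a_k(x)$ is an odd function of $\eta$, with Lipschitz constant at most $s=\{\ell_{t_k}(x)/n\}^{1/2}$. In particular it has mean zero. Gaussian concentration (Boucheron, Lugosi and Massart, 2013, Theorem 5.6) gives $\Pr\{|a_k(x)|>y\}\le2e^{-y^2/(2s^2)}$. Since $\theta_k^2\ge10(k+1)s^2$,

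$$Ec_k^2(x)\le\int_0^\infty4y\,e^{-(\theta_k+y)^2/(2s^2)}\,dy\le4s^2e^{-5(k+1)}\le16^{-(k+1)}\ell_t(x)/n.$$

Also $E|a_0|_0^2\le P_n\ell_t/n$. Hence $E|a_k|_k^2\le16^{-k}\mu\ell_t/n$ for every $k$.

Put $U=\sum_k2^k|a_k|_k$. Minkowski's inequality bounds its conditional second moment by $4\mu\ell_t/n$, so unconditionally $EU^2\le8P\ell_t/n$. In particular $U<\infty$ and $\mu c_m^2\le|a_m|_m^2\to0$ almost surely. The function $b=\sum b_k$ satisfies $|b|\le\delta$ and $\mu b^2\le U^2$. Moreover $\sum t_k\|a_k\|\le\sum t_k^{1/2}|a_k|_k=t^{1/2}U$. Letting $m\to\infty$ in (4.1) gives

$$W(v)\le\mu(bv)+t^{1/2}U\|v\|.$$

Now apply (2.6) to the first term, and bound the second by $\delta t\|v\|^2+U^2/(4\delta)$. □

The next lemma removes both the Gaussian multipliers and the empirical measure on the right side.

**Lemma 4.2.** *Let $\Psi(v)=P\psi(v)+t\|v\|^2$. Under Assumption B.2, if $\delta\in(0,1]$ and $nt^\alpha\ge A_{\delta/16}$, then*

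$$E\sup_{v\in\mathcal G}\{\xi(v)-\delta\Psi(v)\}\le1024\,P\ell_t/(n\delta).$$

*Proof.* Let $\sigma_i$ be the sign of $\eta_i$, and put $W_\sigma(v)=n^{-1}\sum\sigma_iv(X_i)$. Define

$$R(s)=E\sup_v\{W_\sigma(v)-s\Psi(v)\}.$$

This is nonnegative, nonincreasing in $s$, and finite for $s>0$.

We use two standard inequalities. For $F_v=v$ or $F_v=\psi(v)$, symmetrization by an independent copy of the sample gives

$$E\sup_v\{\xi(F_v)-2s\Psi(v)\}\le2E\sup_v\{W_\sigma(F_v)-s\Psi(v)\}.$$

The contraction principle with an offset (Meir and Zhang, 2003) states that the right side for $F_v=\psi(v)$ is at most its value for $F_v=v$, since $\psi$ is 1-Lipschitz.

Put $s=\delta/2$ and apply Lemma 4.1 with $s/8$ in place of $\delta$. Take expectations given the sample and $\sigma$. As $E|\eta_i|\ge1/2$ and the bound in that lemma is nonnegative,

$$W_\sigma(v)\le\frac s4\{\xi(\psi(v))+2\Psi(v)\}+\frac{16}sU',$$

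where $U'$ is the conditional mean of $U^2$. Subtracting $s\Psi(v)$ and using the two inequalities, we obtain

$$R(s)\le\frac s4E\sup_v\{\xi(\psi(v))-2\Psi(v)\}+\frac{128P\ell_t}{ns}\le\frac s2R(1)+\frac{128P\ell_t}{ns}.$$

Since $R(1)\le R(s)<\infty$, it follows that $R(s)\le256P\ell_t/(ns)$. By symmetrization, the expectation in the lemma is at most $2R(s)$. □

**Lemma 4.3.** *Under Assumptions B.1 and B.2, fix $\delta\in(0,1]$ and let $n\to\infty$ and $\lambda\to0$. There are random variables $M=O_p(n^{-1}\tau^{-1/r})$ such that, with probability tending to one, for all $v\in\mathcal G$,*

$$\xi(v)\le M+\delta P\psi(v)+\{M\tau J(v)\}^{1/2}.$$

*Proof.* Let $t=A\tau$, with $A$ so large that Lemma 4.2 applies with $\delta/2$, and let $M_0\ge0$ be the corresponding supremum. By (2.2), $M_0=O_p(n^{-1}\tau^{-1/r})$. This is $O_p(1)$, because $\alpha\ge1/r$.

For $0<s\le1$, apply the definition of $M_0$ to $sv$ and use $\psi(sy)\le s\psi(y)$. This gives

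$$\xi(v)\le M_0/s+\tfrac12\delta P\psi(v)+st\|v\|^2.$$

Minimizing over $s$,

$$\xi(v)\le M_0+\tfrac12\delta P\psi(v)+2(M_0t)^{1/2}\|v\|.$$

Put $\kappa=2C_0(M_0t)^{1/2}$, which is $o_p(1)$. By (2.1), the last term is at most $\kappa P|v|+\kappa J^{1/2}(v)$. Jensen's inequality gives $P|v|\le P\psi(v)+\{2P\psi(v)\}^{1/2}$, and therefore

$$\kappa P|v|\le(\kappa+\delta/4)P\psi(v)+2\kappa^2/\delta.$$

On the event $\kappa\le\delta/4$, the claim holds with $M$ a constant multiple of $M_0$. □

The main theorem follows by combining this lemma with Theorem 3.2.

**Theorem 4.1.** *Under Assumptions B.1–B.4, as $n\to\infty$ and $\lambda\to0$,*

$$\mathrm{SKL}(g_0,\tilde g)=O_p(\Gamma_nn^{-1}\lambda^{-1/r}+\lambda^p),$$

$$\mathrm{KL}(\tilde g,g_0)+\lambda J(\tilde g-g_0)=O_p(n^{-1}\lambda^{-1/r}+\lambda^p).$$

*In particular, both bounds hold for $\hat g$ under B.1–B.3.*

*Proof.* Since $\mathrm{SKL}(g_0,\tilde g)=(\tilde P-P)h$, equation (2.4) gives

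$$\mathrm{SKL}(g_0,\tilde g)+\lambda J(v_*)=\xi(v_*)+(\tilde P-P)u-\lambda J(g^*,v_*).\tag{4.2}$$

Take $\delta=1/16$. For small $\lambda$ we have $\|w_\lambda\|_\infty\le\delta$. Writing $g^*=g_0+u$ and using (2.3) and (2.6),

$$|\lambda J(g^*,v_*)|\le\delta P\psi(v_*)+\tfrac12\lambda J(v_*)+CB(\lambda)+\lambda J(u).$$

Bound $\xi(v_*)$ by Lemma 4.3 and $(\tilde P-P)u$ by (2.5). By (2.7), the two terms $\delta P\psi(v_*)$ add up to at most $\frac12\mathrm{KL}(g_0,\tilde g)+Pu^2/8$. Thus, with probability tending to one,

$$\tfrac12\mathrm{SKL}(g_0,\tilde g)+\tfrac12\lambda J(v_*)\le M+\{M\tau J(v_*)\}^{1/2}+O_p(\tau^p).\tag{4.3}$$

We split the sequence of sample sizes into two parts.

Where $\tau=\lambda$, the square root is at most $M+\lambda J(v_*)/4$. Both assertions follow, since $J(h)\le2J(v_*)+2J(u)$.

Where $\tau>\lambda$, we have $\lambda\le n^{-1}\le n^{-1}\lambda^{-1/r}$. Theorem 3.2 then gives the second assertion, and also $J(v_*)=O_p(n^{-1}\lambda^{-1-1/r})$. The square root in (4.3) is consequently

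$$O_p\big(n^{-1}\tau^{(1-1/r)/2}\lambda^{-(1+1/r)/2}\big)=O_p(\Gamma_nn^{-1}\lambda^{-1/r}).$$

The other terms on the right of (4.3) are no larger in order, and the first assertion follows. □

The same argument covers densities outside the model, for which small values of $\lambda$ are the appropriate ones.

**Theorem 4.2.** *Assume B.1 and B.2, and let $\lambda\to0$ with $\liminf n\lambda^\alpha>0$. Suppose that, for some $p\in(0,1]$, there are $g^*=g^*_\lambda\in\mathcal G$ with*

$$\|g^*-g_0\|_\infty=O(1),\qquad P(g^*-g_0)^2+\lambda J(g^*)=O(\lambda^p).$$

*Then $\mathrm{SKL}(g_0,\hat g)=O_p(n^{-1}\lambda^{-1/r}+\lambda^p)$.*

*Proof.* The function $v_*$ differs from $\hat g-g^*$ by a constant. It therefore lies in $\mathcal G$, and (4.2) remains valid. Now use $|J(g^*,v_*)|\le J(v_*)/2+J(g^*)/2$. As $\Lambda(2u)=O(\lambda^p)$ and $\tau\asymp\lambda$, we again obtain (4.3), and we conclude as in the first case above. □

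In Example 2.1, let $g_0$ be the restriction of a function on $\mathbb R^d$ that is Hölder smooth of order $s\in(0,m)$. Convolution with a smooth compactly supported kernel of order $m$, at bandwidth $\lambda^{1/(2m)}$, supplies $g^*$ with $p=s/m$. The choice $\lambda\asymp n^{-2m/(2s+d)}$ then gives

$$\mathrm{SKL}(g_0,\hat g)=O_p(n^{-2s/(2s+d)}),$$

the classical minimax rate (Yang and Barron, 1999). This choice satisfies $n\lambda^{2/r}\to\infty$ only when $s>d/2$, whereas Theorem 4.2 applies for every $s\in(0,m)$.

## 5. The semiparametric approximation

For $q\le n$, let $\hat g_q$ minimize (1.1) over

$$\mathcal H_q=J_\perp\oplus\operatorname{span}\{R_J(X_j,\cdot):j\le q\}.$$

The case $q=n$ is the approximation of Gu and Qiu. It remains to verify B.4. We use a multilevel Monte Carlo construction, in which each batch of knots corrects the sampling error of the preceding batch. Multilevel schemes for $L^2$ approximation appear in Krieg (2019).

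**Lemma 5.1.** *Under Assumptions B.2 and B.3, there are constants $C_2$ and $C_3$ such that, whenever $0<t\le1$ and $q\ge C_2t^{-\alpha}$, some $g^*\in\mathcal H_q$ satisfies*

$$E\{P(g^*-g_0)^2+tJ(g^*-g_0)\}\le C_3B(t).$$

*Proof.* Let $t_k=4^kt$, and let $m\ge0$ be the first index with $t_m\ge1$. On $\mathcal H_J$ consider the square norms $[v]_k^2=Pv^2+t_kJ(v)$, $k\le m$. As $t_k\le4$, B.2 gives

$$v^2(x)\le5C_1t_k^{-\alpha}[v]_k^2.\tag{5.1}$$

For $k<m$, take disjoint batches $I_k$ of $q_k=\lceil320C_1t_{k+1}^{-\alpha}\rceil$ knots. Their total size is at most $C_2t^{-\alpha}$.

Write $Ra=\int a(x)R_J(x,\cdot)\,dP(x)$, so that $J(Ra,v)=P(av)$. Let $e_0$ be the component of $g_0$ in $\mathcal H_J$. Given $e_k$, let $a_k\in\mathcal H_J$ solve $e_k=t_ka_k+Ra_k$. Equivalently, $a_k$ represents the functional $J(e_k,\cdot)$ in the inner product of $[\cdot]_k$. For $k<m$, put

$$s_k=q_k^{-1}\sum_{j\in I_k}a_k(X_j)R_J(X_j,\cdot),\qquad e_{k+1}=Ra_k-s_k.$$

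Given the earlier batches, $a_{k+1}$ is a centered average of $q_k$ independent, identically distributed vectors. By (5.1),

$$E[a_{k+1}]_{k+1}^2\le5C_1t_{k+1}^{-\alpha}q_k^{-1}E\,Pa_k^2\le E[a_k]_k^2/64.$$

Let $g^*$ be the sum of the $s_k$ and the component of $g_0$ in $J_\perp$. Telescoping gives

$$g_0-g^*=\sum_{k\le m}t_ka_k+Ra_m.$$

Since $R_J$ is bounded and $t_m\ge1$, we have $[Ra_m]_0\le Ct_m[a_m]_m$. By Minkowski's inequality,

$$(E[g_0-g^*]_0^2)^{1/2}\le C\sum_{k\le m}4^k8^{-k}\,t[a_0]_0\le2Ct[a_0]_0.$$

Finally, (2.3) and Cauchy–Schwarz give

$$t[a_0]_0=\sup_{v\in\mathcal H_J,\ v\ne0}tJ(g_0,v)/[v]_0\le B^{1/2}(t).\qquad\square$$

**Theorem 5.1.** *Under Assumptions B.1–B.3, let $n\to\infty$ and $\lambda\to0$, and let $c\min(n,\lambda^{-\alpha})\le q\le n$ for a fixed $c>0$. Then both conclusions of Theorem 4.1 hold for $\hat g_q$.*

*Proof.* The hypothesis says that $q\ge c\tau^{-\alpha}$. Lemma 5.1 applies with $t=A\tau$ for a large constant $A$, and together with (2.3) it gives B.4. □

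For $q=n$, the theorem needs no condition on the eigenfunctions and no lower bound on $\lambda$. When $\alpha=1/r$ and $\lambda\asymp n^{-r/(pr+1)}$, it gives the rate $n^{-pr/(pr+1)}$ with $q\asymp n^{1/(pr+1)}$. This is the square root of the order required by $q\lambda^{2/r}\to\infty$. For least squares, the analysis of uniform subsampling by Rudi, Camoriano and Rosasco (2015) uses of order $\lambda^{-\alpha}\log(1/\lambda)$ knots.

## 6. The sharpness of the rate

We now show that $\Gamma_n$ reflects the behavior of the estimator. In the model constructed below, fitting an isolated observation lowers the density severely on a second set that contains no data.

**Theorem 6.1.** *Let $r>1$ and $1/r<\alpha\le1$, and let $\lambda=\lambda_n$ satisfy $n\lambda^{1/r}\to\infty$ and $n\lambda^\alpha\to0$. There is a space $\mathcal H$ on $[0,1]$, not depending on $n$, with $J_\perp=\{0\}$ and the following properties for $g_0=0$. The eigenvalues satisfy $\rho_\nu\asymp\nu^r$, Assumption B.2 holds, and for some $c>0$,*

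$$\Pr\{\mathrm{KL}(g_0,\hat g)\ge c\,\Gamma_nn^{-1}\lambda^{-1/r}\}\to1$$

*along a subsequence of sample sizes.*

*Proof.* For large $n$ we have $\tau=n^{-1/\alpha}$. Put

$$T=\tau/\lambda,\qquad m=\lfloor T^{1/r}\rfloor,\qquad k=\lfloor\tau^{-1/r}\rfloor.$$

All three tend to infinity, and $k/n\to0$ because $r\alpha>1$. Choose a subsequence along which $m,k\ge1$, both $\tau$ and $\lambda$ at least halve at each step, and $\sum2k/n\le1/2$.

*The space.* For each $n$ in the subsequence, place $k$ cells in $[0,1/2)$, all cells being disjoint. A cell consists of two disjoint intervals $I$ and $I'$, each of length $1/n$. On $I$, let $y_1,\dots,y_m$ be Rademacher functions, taking each of the $2^m$ sign patterns on a subinterval of equal length. To the cell attach the functions

$$(n\lambda)^{1/2}y_l1_I\quad(l\le m),\qquad(n\lambda)^{1/2}(m^{1/2}1_I+T^{1/2}1_{I'}).\tag{6.1}$$

Add the functions $j^{-r/2}\cos(8\pi jx)1_{[1/2,3/4)}(x)$, $j\ge1$, and call the whole collection $\{e_i\}$. It is orthogonal in $L^2[0,1]$. The sum $\sum e_i^2$ is bounded, since on a cell it is at most $2n\tau\le2$. Let $\mathcal H$ be the RKHS with orthonormal basis $\{e_i\}$ and square norm $J$. Its members are bounded, are continuous off a countable set, and vanish on $[3/4,1]$.

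*The assumptions.* In (6.1), $Pe_i^2$ equals $\lambda$ for the first $m$ functions and lies in $[\tau,2\tau]$ for the last. We have $km\le\lambda^{-1/r}$ and $k\le\tau^{-1/r}$. Summing geometric series along the subsequence shows that the cells contribute $O(t^{-1/r})$ functions with $Pe_i^2\ge t$. For small $t$, the number of cosines with this property is of exact order $t^{-1/r}$. The forms $V(g)$ and $Pg^2$ differ by a form of rank one, so their eigenvalues interlace, and $\rho_\nu\asymp\nu^r$.

On a cell, since $m\le T^\alpha$,

$$\sum_i\frac{e_i^2(x)}{Pe_i^2+t}\le\frac{nm\lambda}{\lambda+t}+\frac{n\tau}{\tau+t}\le nm(\lambda/t)^\alpha+n(\tau/t)^\alpha\le2t^{-\alpha}.$$

On $[1/2,3/4)$ the same sum is $O(t^{-1/r})$. Hence $\|g\|_\infty^2\le Ct^{-\alpha}\{Pg^2+tJ(g)\}$ for $g\in\mathcal H$ and $t\le1$. If $v=g+c'$ with $c'$ constant, then $v=c'$ on $[3/4,1]$, so that $c'^2\le4Pv^2$ and $Pg^2\le10Pv^2$. This proves B.2.

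*The estimate.* Let $z=\int e^{\hat g}$. The fitted probability of $[3/4,1]$ is $1/(4z)$. By Theorem 3.2 and Pinsker's inequality, $z\to1$ in probability, so we may assume that $1/2\le z\le2$.

Fix $n$ in the subsequence. Call one of its $k$ cells good if it contains exactly one observation and that observation lies in $I$. A given cell is good with probability tending to $e^{-2}$, and two given cells are both good with probability tending to $e^{-4}$. By Chebyshev's inequality, at least $k/10$ cells are good with probability tending to one.

Consider a good cell, with observation $x$, and put $G=(T/m)^{1/2}$. Write $\hat g=\sum a_ly_l+b$ on $I$, so that $\hat g=Gb$ on $I'$. The cell contributes $(\sum a_l^2+b^2/m)/(2n)$ to the penalty in (1.1), and $(e^b\prod\cosh a_l+e^{Gb})/n$ to $\int e^{\hat g}$. With $\omega=z^{-1}e^b\prod\cosh a_l$, stationarity gives

$$y_l(x)=\omega\tanh a_l+a_l\quad(l\le m),\qquad1=\omega+z^{-1}Ge^{Gb}+b/m.$$

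Suppose that $b\ge-m$. The last equation gives $\omega\le2$, and the others then give $|a_l|\ge1/3$. Since $\log\cosh(1/3)>1/20$, the inequality $\omega\le2$ implies $b\le\log4-m/20$. Whether or not $b\ge-m$, we conclude that $b\le-m/40$ for large $n$.

On $I'$, therefore,

$$h=Gb-\log z\le-(mT)^{1/2}/40+\log2,$$

and $e^h-1-h\ge(mT)^{1/2}/50$ for large $n$. The integrand $e^h-1-h$ is nonnegative everywhere, so summing over the good cells yields

$$\mathrm{KL}(g_0,\hat g)\ge\frac{k(mT)^{1/2}}{500\,n}\asymp n^{-1}\lambda^{-1/r}T^{(r-1)/(2r)}=\Gamma_nn^{-1}\lambda^{-1/r}.\qquad\square$$

## 7. Discussion

Theorems 4.1 and 6.1 identify $n\lambda^\alpha$ as the quantity that governs (1.2). Within the range $n\lambda^{1/r}\to\infty$, that rate holds for all models satisfying B.1–B.3 if $n\lambda^\alpha$ stays away from zero. It fails for some such model if $n\lambda^\alpha\to0$, and $\Gamma_n$ is the exact worst-case order of the failure. The two directions of the divergence can differ greatly. With $\alpha=1$ and $\lambda=n^{-a}$, for $a<r$ close enough to $r$, the model of Section 6 has $\mathrm{KL}(\hat g,g_0)\to0$ while $\mathrm{KL}(g_0,\hat g)\to\infty$ in probability along a subsequence.

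Several matters are left open. The lower bound concerns $\hat g$, and we do not know whether $\Gamma_n$ is also necessary for $\hat g_q$. We have not shown that the bound on $V(\hat g-g_0)$, which Gu and Qiu obtain under A.3, persists in the enlarged range. For tensor product splines, Example 2.2 reaches every $r<2m$ but does not track the logarithmic factors at $r=2m$. Finally, a smoothing parameter chosen from the data is not covered by the theorems as stated.
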